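\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inp}[2]{\langle #1, #2\rangle}
\newcommand{\TED}{\mathrm{TED}}
\newcommand{\demp}{\delta^{emp}_{\hat p}}

\begin{document}
\title{Simplifying the Information Loss Analysis of Transductive
Experimental Design with a Residual Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Foggo and Yu
which bounds the conditional total variation of a kernel estimator
through the objective of Transductive Experimental Design. We write
the error caused by data selection as an integral of each class
probability against a single residual kernel. Since class
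probabilities sum to one, the bound then follows from the
Cauchy--Schwarz inequality, with its original constants and for any
number of classes. No kernel space norm of the target is estimated,
which removes the longest step of the original proof, a step that is
also incorrect. The same calculation gives a sharper bound, and one in
terms of the standard design objective.
\end{abstract}

\begin{IEEEkeywords}
Information Losses, Training Data Selection, Transductive Experimental
Design, Residual Kernel.
\end{IEEEkeywords}

\section{Introduction}
When only a few points of a dataset can be labelled, we would like to
judge a choice of points before paying for it. Foggo and Yu
\cite{foggo} proposed doing so through information losses. Their main
result, Theorem 2 of \cite{foggo}, concerns transductive experimental
design (TED), a selection method built for regression. It bounds the
total variation error of an estimator of the class probabilities by a
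variant of the TED objective, plus a term that is independent of the
selection.

The proof in reference \cite{foggo} passes through six lemmas. For one
class at a time, it smooths the class probability, estimates the norm
of the result in a reproducing kernel Hilbert space (RKHS), and
multiplies this norm by the worst case interpolation error over the
unit ball. In this paper, we write the interpolation error exactly
instead. Every class is integrated against the same kernel, so summing
over classes removes the unknown probabilities altogether.

This is useful for three reasons. First, the proof becomes short and
elementary: its core is the single display (\ref{eqn:core}). Secondly,
it closes a gap, since the norm estimate of \cite[Lemma 5]{foggo} is
false. Finally, it gives more. The bound becomes quadratic in the
interpolation error, and so it connects directly to the usual TED
objective.

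Two phrases in the original statement need care. The first is
`empirical estimate'. We bound the estimate that is constructed in
\cite{foggo}, for every dataset, and we deduce bounds on the plain
sample average as well. The second is the remark that the estimator
needs only training data. This holds in the sense that the estimator
is determined by the \emph{smoothed} probabilities at the training
points. Section \ref{sec:notes} shows that the stronger reading of
each phrase is false.

\section{Related Work}
The relevant literature has two sides. On the learning side, the loss
of mutual information due to sampling was studied for discrete
variables in \cite{shamir}, and was tied to conditional total
variation in \cite{losses}. Reference \cite{foggo} carried this over
to data chosen by facility location \cite{sener} and by TED \cite{yu}.
The estimator studied below, the splitting of its error into two
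parts, and the treatment of the smoothing part are all taken from
\cite{foggo}. We are not aware of a later proof of its theorem.

On the approximation side, the classical tool is the power function
\cite{wu}, which bounds the interpolation error in proportion to an
RKHS norm. One could keep this tool and mend the argument of
\cite{foggo} with the usual norm bound for kernel mean embeddings
\cite{sriperumbudur}. That route needs both the worst case bound and a
norm estimate obtained by duality or by Hilbert space valued
integration. Ours needs neither.

The residual kernel that we use is standard in the theory of Nystr\"om
approximation; see \cite[Def.~5.12, Prop.~5.13]{epperly}. Its
description by orthogonal projections, and the mean of the square root
of its diagonal, both appear in \cite{hayakawa}. That interpolation
errors are squared on the range of the kernel integral operator is
Schaback's doubling principle \cite{schaback99, schaback16}, which is
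extended in \cite{karvonen}. Our Lemma \ref{lem:core} is a pointwise
form of this principle. We claim none of these ideas. Our contribution
is to sum over classes inside the residual integral, and to obtain the
theorem of \cite{foggo} from this alone.

\section{Notation}
The feature space $\mc{X}$ is a finite dimensional Euclidean space
with a Borel probability measure $\mu$, the distribution of the
features. The set $\mc{Y}$ of classes is finite or countable. We write
$p_c(x)=p(y=c|x)$. These functions are measurable, and they satisfy:
\begin{equation}\label{eqn:simplex}
p_c(x)\geq 0, \qquad \sum_c p_c(x)=1 .
\end{equation}
The full dataset $\mc{D}$ is a list of $N$ points of $\mc{X}$. It is
divided into a training set $\mc{S}$ and an unlabelled remainder
$\mc{U}$. We write $\E_\mu$ for integration against $\mu$ and
$\E_{\mc{D}}$ for the average over $\mc{D}$. The norm and inner
product of $L^2_\mu$ are $\|\cdot\|_2$ and $\inp{\cdot}{\cdot}$.

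\section{Information Losses}
An information loss measures how much less a representation says about
the class when it is learned from a sample, rather than from the true
distribution. The sample enters through the following quantity.

\begin{defn}
Let $q=(q_c)$ be a family of real measurable functions on $\mc{X}$.
Its conditional total variation from $p$ is:
\begin{equation}
\delta_\mu(q)=\E_\mu\Big[\frac12\sum_c|p_c-q_c|\Big].
\end{equation}
Replacing $\E_\mu$ by $\E_{\mc{D}}$ gives the sample average
$\delta_{\mc{D}}(q)$.
\end{defn}

When $q$ is a conditional distribution, reference \cite{losses} bounds
information losses in terms of $\delta_\mu(q)$ and of the information
that the representation retains about the features. This motivates
what follows, but none of our proofs use it. Both theorems of
\cite{foggo} are statements about total variation alone.

\section{Facility Location Selection Controls Total Variation}
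We first record that the auxiliary Theorem 1 of \cite{foggo} needs no
Taylor expansion. Let $\eta(x)$ be the point of $\mc{S}$ nearest to
$x$, with ties broken by index, and let
$Z(\mc{S})=\int\|x-\eta(x)\|\,d\mu(x)$ be the facility location
function.

\begin{thm}
Let $\mc{Y}$ be finite, let each $p_c$ be $L$-Lipschitz, and let
$q_c=p_c\circ\eta$. Then
$\delta_\mu(q)\leq\frac12L|\mc{Y}|Z(\mc{S})$.
\end{thm}
\begin{proof}
Sum $|p_c(x)-p_c(\eta(x))|\leq L\|x-\eta(x)\|$ over $c$, integrate,
and divide by two.
\end{proof}

This holds for every nonempty $\mc{S}$, and so it contains the
original bound, which concerns the limit $Z(\mc{S})\to0$.

\section{Transductive Experimental Design Controls Total Variation}

\subsection{The Design Objective}
Let $k$ be a continuous, symmetric, positive semidefinite kernel on
$\mc{X}$. For lists of points $A$ and $A'$, let $K_{AA'}$ be the
matrix of values of $k$ on $A\times A'$. Without regularization, TED
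chooses $\mc{S}$ to minimize the trace of the Schur complement:
\begin{equation}\label{eqn:schur}
K_{\mc{U}\mc{U}}
-K_{\mc{U}\mc{S}}K_{\mc{S}\mc{S}}^{-1}K_{\mc{S}\mc{U}} .
\end{equation}
If $K_{\mc{S}\mc{S}}$ is singular, its pseudo-inverse is meant. We
denote this trace as $\TED$. We denote the sum of the square roots of
the diagonal entries as $\TED^{\frac12}$. The latter is the quantity
$TED^{\frac12}(\mc{S},\mc{D},0)$ in the theorem of \cite{foggo}.

\subsection{Bounding Total Variation via the Residual Kernel}

\subsubsection{Setting and Assumptions}
Let $\mc{H}$ be the RKHS of $k$ and let $k_x=k(\cdot,x)$, so that
$f(x)=\inp{f}{k_x}_{\mc{H}}$ for $f\in\mc{H}$. We assume that
$\int k(z,z)\,d\mu(z)<\infty$, as is needed for the constant in the
theorem to be finite, and we put:
\begin{equation}\label{eqn:T}
Tf(x)=\int k(x,z)f(z)\,d\mu(z), \qquad f\in L^2_\mu .
\end{equation}
We recall the textbook facts which give the statement its meaning
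\cite[Thms.~4.26 and 4.27]{steinwart}. The operator $T$ maps $L^2_\mu$
into $\mc{H}$. As an operator on $L^2_\mu$, it is self-adjoint,
positive and of trace class, with trace $\int k(z,z)\,d\mu(z)$. Thus
$L^2_\mu$ has an orthonormal basis made of eigenfunctions $\phi_i$
with eigenvalues $\lambda_i>0$ and of null vectors $\zeta_j$, and:
\begin{align}
\sum_i\lambda_i&=\int k(z,z)\,d\mu(z), \label{eqn:trace}\\
\|f-Tf\|_2^2&=\sum_i\inp{f}{\phi_i}^2(1-\lambda_i)^2
+\sum_j\inp{f}{\zeta_j}^2 , \label{eqn:parseval}
\end{align}
where the second line is Parseval's identity. These two formulas will
serve only to write our bound in its original spectral notation.

\subsubsection{The Estimator and Its Empirical Error}
Let $\Pi$ be the orthogonal projection of $\mc{H}$ onto the span of
$\{k_s:s\in\mc{S}\}$. The estimator of \cite{foggo} is
$\hat p_c=\Pi Tp_c$. By the triangle inequality, its error at $x$ is
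at most $a(x)+b(x)$, where:
\begin{equation}
a=\frac12\sum_c|p_c-Tp_c|, \qquad
b=\frac12\sum_c|Tp_c-\hat p_c| .
\end{equation}
Here $a$ is the error due to smoothing, and $b$ is the error due to
selection. Reference \cite{foggo} does not display a definition of its
empirical estimate. Its derivation keeps the smoothing error as an
$L^1_\mu$ norm and averages the selection error over the dataset. That
is, it works with the following quantity.

\begin{defn}\label{defn:emp}
The empirical estimate of the error of $\hat p$ is
$\demp=\E_\mu[a]+\E_{\mc{D}}[b]$.
\end{defn}

\subsubsection{The Residual Kernel and the Bound}
All of the work is contained in one lemma.

\begin{lem}\label{lem:core}
Let $\rho(x)=\|k_x-\Pi k_x\|_{\mc{H}}$. Then for all $x\in\mc{X}$:
\begin{align}
\rho(x)^2&=k(x,x)-K_{x\mc{S}}K_{\mc{S}\mc{S}}^{-1}K_{\mc{S}x},
\label{eqn:rho}\\
b(x)&\leq\tfrac12\,\rho(x)\,\E_\mu[\rho]. \label{eqn:b}
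\end{align}
\end{lem}
\begin{proof}
The normal equations give $\Pi k_x=\sum_{s\in\mc{S}}w_s(x)k_s$ with
$w(x)=K_{\mc{S}\mc{S}}^{-1}K_{\mc{S}x}$. Hence, for $f\in\mc{H}$:
\begin{equation}\label{eqn:interp}
\Pi f(x)=\inp{f}{\Pi k_x}_{\mc{H}}=\sum_s w_s(x)f(s).
\end{equation}
Define the residual kernel:
\begin{align}
r(x,z)&=k(x,z)-\sum_s w_s(x)k(s,z) \notag\\
&=\inp{k_x-\Pi k_x}{k_z-\Pi k_z}_{\mc{H}} .
\end{align}
The two forms agree because $k_x-\Pi k_x$ is orthogonal to $\Pi k_z$.
Taking $z=x$ gives (\ref{eqn:rho}), and the Cauchy--Schwarz inequality
gives $|r(x,z)|\leq\rho(x)\rho(z)$. Now put $f=Tp_c$ in
(\ref{eqn:interp}), substitute (\ref{eqn:T}), and use
(\ref{eqn:simplex}):
\begin{align}
2b(x)&=\sum_c\Big|\int r(x,z)\,p_c(z)\,d\mu(z)\Big| \notag\\
&\leq\int|r(x,z)|\,d\mu(z)\;\leq\;\rho(x)\,\E_\mu[\rho].
\label{eqn:core}
\end{align}
This is (\ref{eqn:b}).
\end{proof}

Averaging over the dataset now yields the main theorem.

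\begin{thm}[Theorem 2 of \cite{foggo}]\label{thm:main}
For every dataset $\mc{D}$ and training set $\mc{S}$, the estimator
$\hat p$ is determined by the values of the functions $Tp_c$ on
$\mc{S}$, and:
\begin{equation}\label{eqn:main}
\demp\leq B\triangleq
\frac{\TED^{\frac12}}{2N}\sqrt{\sum_i\lambda_i}+\epsilon,
\end{equation}
where:
\begin{equation*}
\epsilon=\frac12\sum_c\sqrt{\sum_i\inp{p_c}{\phi_i}^2(1-\lambda_i)^2
+\sum_j\inp{p_c}{\zeta_j}^2}.
\end{equation*}
In particular, $B$ also bounds the error of any estimator that does at
least as well as $\hat p$.
\end{thm}
\begin{proof}
The first claim is (\ref{eqn:interp}). The function $\rho$ vanishes on
$\mc{S}$, so (\ref{eqn:rho}) gives
$\E_{\mc{D}}[\rho]=\TED^{\frac12}/N$. Since
$\rho(z)^2\leq\|k_z\|_{\mc{H}}^2=k(z,z)$, equation (\ref{eqn:trace})
gives $\E_\mu[\rho]\leq\|\rho\|_2\leq(\sum_i\lambda_i)^{1/2}$. By
(\ref{eqn:b}), then, $\E_{\mc{D}}[b]$ is at most the first term of
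$B$. Finally, by (\ref{eqn:parseval}):
\begin{equation}\label{eqn:a}
\E_\mu[a]\leq\|a\|_2\leq\frac12\sum_c\|p_c-Tp_c\|_2=\epsilon .
\end{equation}
Adding the two bounds completes the proof.
\end{proof}

A reader may prefer to take the empirical estimate to be the plain
sample average $\delta_{\mc{D}}(\hat p)$. The theorem covers this too,
both for a fixed pool of data and for a random one.

\begin{cor}\label{cor:sample}
If $\mu$ is the empirical measure of $\mc{D}$, then
$\delta_{\mc{D}}(\hat p)\leq\demp\leq B$. If instead $\mc{D}$ is drawn
i.i.d.\ from $\mu$, then $\E[\delta_{\mc{D}}(\hat p)]\leq\E[B]$ for
every measurable selection rule. In that case, for $0<\gamma<1$, we
also have
$\delta_{\mc{D}}(\hat p)\leq B+\epsilon/\sqrt{\gamma N}$ for all
$\mc{S}$ at once, with probability at least $1-\gamma$.
\end{cor}
\begin{proof}
We may assume that $\epsilon<\infty$. We have
$\delta_{\mc{D}}(\hat p)\leq\demp+\Delta$, where
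$\Delta=\E_{\mc{D}}[a]-\E_\mu[a]$ does not depend on $\mc{S}$. In the
first case, $\Delta=0$. In the second, $\Delta$ has mean zero, and its
variance is at most $\epsilon^2/N$ by (\ref{eqn:a}). Take expectations
and apply Chebyshev's inequality.
\end{proof}

\subsection{Consequences and Notes}\label{sec:notes}

\subsubsection{A Note on Optimization}
Reference \cite{foggo} cautions that its bound involves
$\TED^{\frac12}$, while the available algorithms minimize $\TED$. If
we keep the factor $\E_\mu[\rho]$ in Lemma \ref{lem:core}, then the
standard objective appears by itself.

\begin{cor}
If $\mu$ is the empirical measure of $\mc{D}$, then:
\begin{equation}
\demp\leq\frac12\Big(\frac{\TED^{\frac12}}{N}\Big)^2+\epsilon
\leq\frac{\TED}{2N}+\epsilon ,
\end{equation}
and the middle expression is at most $B$.
\end{cor}
\begin{proof}
By (\ref{eqn:b}),
$2\E_{\mc{D}}[b]\leq(\E_{\mc{D}}[\rho])^2\leq\E_{\mc{D}}[\rho^2]
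=\TED/N$. The last claim follows from
$\E_\mu[\rho]\leq(\sum_i\lambda_i)^{1/2}$.
\end{proof}

\subsubsection{A Caveat on the Original Norm Estimate}
One example will serve for all of our remaining notes. Let $\mu$ be
uniform on $\{-1,0,1\}\subset\mathbb{R}$ and let
$k(x,z)=1+\frac32xz$. Then $\mc{H}$ consists of the affine functions,
$T$ is the orthogonal projection onto them in $L^2_\mu$, and
$\sum_i\lambda_i=2$. Take $\mc{S}=\{-1,0\}$, so that $\Pi$ is the
identity and $\TED^{\frac12}=0$. Let there be two classes, with $p_1$
the indicator of $\{1\}$ and $p_2=1-p_1$. Then:
\begin{equation}
\hat p_1(x)=Tp_1(x)=\tfrac13k(x,1)=\tfrac13+\tfrac x2 ,
\end{equation}
and $\hat p_2=1-\hat p_1$. At the points $-1,0,1$, both functions
$|p_c-Tp_c|$ take the values $\frac16,\frac13,\frac16$. Thus
$B=\epsilon=1/\sqrt{18}$.

Lemma 5 of \cite{foggo} asserts that
$\|Tp_1\|_{\mc{H}}\leq\E_\mu[p_1](\sum_i\lambda_i)^{1/2}$. Here the
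left side is $\frac13\sqrt{5/2}$ and the right side is
$\frac13\sqrt2$, so the assertion fails. The theorem survives because
it concerns only the sum over classes.

\subsubsection{A Caveat on the Sample Average}
In the same example, take $\mc{D}=(-1,0,0,1)$. Then
$\delta_{\mc{D}}(\hat p)=\frac14>B$. So the plain sample average is
not bounded by $B$ for every pair $(\mu,\mc{D})$. One must either use
Definition \ref{defn:emp} or tie $\mc{D}$ to $\mu$ as in Corollary
\ref{cor:sample}.

\subsubsection{A Caveat on Training Labels}
The values $Tp_c(s)$ which determine $\hat p$ are integrals over the
whole feature space, and so they are not functions of the training
labels. This cannot be avoided by choosing another estimator. In our
example, take $\mc{D}=(-1,0,1)$, whose empirical measure is $\mu$.
Consider a second problem with $p'_1=0$ and $p'_2=1$ everywhere. Its
bound is $B'=0$. The two problems share their features and their
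training labels, so a rule using only these returns the same $q$ for
both. If $q$ met both bounds, the triangle inequality would give
$\frac13=\delta_{\mc{D}}(p')\leq B+B'=1/\sqrt{18}$, which is false.

A bound with an additional term does hold. Let
$q_c=\sum_sp_c(s)w_s$, which uses only the training labels when the
classes are deterministic. By (\ref{eqn:interp}), we have
$q_c-\hat p_c=\sum_s(p_c-Tp_c)(s)\,w_s$, and therefore:
\begin{equation}
\delta_{\mc{D}}(q)\leq\delta_{\mc{D}}(\hat p)
+\sum_{s\in\mc{S}}a(s)\,\E_{\mc{D}}\big[|w_s|\big].
\end{equation}

None of these three caveats is due to the low rank of our kernel. Each
rests on a strict inequality, and $K_{\mc{S}\mc{S}}$ is invertible. By
continuity, each persists when a small multiple of a Gaussian kernel
is added to make $k$ strictly positive definite.

\section{Conclusion}
This paper has derived the TED bound of Foggo and Yu, with its
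original estimator and constants, from one integral identity and the
Cauchy--Schwarz inequality. The worst case interpolation bound, the
RKHS norm estimate, and the passage from two classes to many are no
longer needed. The argument also sharpens the bound, and for a fixed
pool of data it shows that the error due to selection is at most the
standard TED objective divided by $2N$.

\end{document}
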